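# Nonparametric Output Prediction Without Fading Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A single predictor is constructed for unknown nonlinear discrete-time systems whose memory need not fade. It sees only the inputs and the past outputs corrupted by i.i.d. noise of finite variance. Its pointwise error tends to zero, almost surely and in mean square, for every input sequence that keeps the output bounded. When the input takes finitely many values, the only assumption on the system is that two responses to the same input that have been close on average for a long time stay close for a proportional time. This holds whenever the system could be forecast reliably by someone who knew it. The condition is sharp: if "proportional" is replaced by any sublinear function, no such predictor exists. For real inputs the result holds under polynomial versions of this condition and of continuity, with rates, and it fails under mere continuity. The results apply to incrementally stable detectable systems, and to integrators and oscillators with unknown nonlinearities.**

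***Index Terms*—Detectability, entropy, fading memory, marginal stability, nonlinear, nonparametric, universal prediction.**

## I. Introduction

We study which nonlinear systems can be predicted from noisy data with no model and no condition of excitation on the input. We ask for pointwise convergence: the error itself must tend to zero, and not only its time average.

Kulkarni and Posner [8] showed that this is possible, in mean square, for every continuous system with fading memory. The output of such a system is nearly a function of its recent inputs, so one can average the outputs observed after similar inputs. The assumption excludes a tank, a rotating body, and an undamped oscillator. Yet the Kalman filter, given the model, handles marginally stable linear systems without difficulty. The question is whether fading memory is really the price of having no model.

We show that it is not, and we locate the boundary. Call a system *coherent* if two responses to the same input that have been close on average for $\ell$ steps stay close for $\ell$ more steps. This property is equivalent to the existence of an exponentially reliable forecaster that knows the system. Our main result is that one predictor, which knows nothing about the system, is pointwise consistent for all coherent systems with finitely many input values. No continuity, compactness, or finite dimension is assumed. If "$\ell$ more steps" is weakened to "$o(\ell)$ more steps," no predictor is consistent, even in probability. For real inputs the positive result holds under polynomial moduli.

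The difficulty comes from the combination of noise and hidden state. Without fading memory, the input does not tell us which past times resemble the present one. The outputs do, but only through the noise. An arbitrary input can make a state so rare that nearly all of its apparent occurrences are false alarms, and a pointwise guarantee does not allow that state to be ignored.

Most work on prediction without a model bounds cumulative or average loss. This includes universal filtering [19], prediction of marginally stable linear systems [3], and the result of Dogariu *et al.* [2] for autonomous nonexpansive systems observed without noise. Such bounds allow infinitely many large errors. For stationary ergodic processes, average guarantees cannot be made pointwise almost surely [14]. Hazan *et al.* [5] have called for a theory of guarantees that hold at every time step.

Recovery of deterministic signals from noise has also been studied. Lalley [9] and Lalley and Nobel [10] denoise expansive systems when the noise is small and bounded, and show that Gaussian noise can make this impossible. Lev *et al.* [11] recover almost periodic signals from an infinite record. Juditsky and Nemirovski [7] give pointwise bounds for signals that admit a good time-invariant linear filter. These results concern signals with no driving input.

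Section II formulates the problem. Section III describes the predictor and states the main result (Theorem 1). Section IV gives rates (Theorem 2) and the impossibility results (Theorem 3). Section V contains the proofs, and Section VI treats marginally stable systems.

## II. Formulation and Preliminaries

The system is
$$x_{n+1}=f(x_n,u_n),\qquad y_n=h(x_n,u_n),\qquad z_n=y_n+e_n .$$
The state lies in an arbitrary set $X$, the input in a bounded set $U\subset\mathbb R^d$, and the output in $\mathbb R^p$. The input sequence is arbitrary but does not depend on the noise. The $e_n$ are i.i.d. with unknown law, mean zero, and $\mathbb E|e_n|^2=\sigma^2<\infty$. A *predictor* forms an estimate $\hat y_n$ of $y_n$ from $u_0,\dots,u_n$ and $z_0,\dots,z_{n-1}$.

Let $H_x(w)$ be the output produced from state $x$ by a finite or infinite input string $w$. We call it a *response* to $w$. A response restricted to a subinterval is again a response, and a response can be continued along any continuation of the input. With $|\cdot|$ the Euclidean norm, put
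$$\|v\|_\infty=\sup_t|v_t|,\qquad \operatorname{rms}_\ell(v)=\Big(\frac1\ell\sum_{t=0}^{\ell-1}|v_t|^2\Big)^{1/2}.$$
Unless stated otherwise, distances between strings are measured in $\|\cdot\|_\infty$.

The system is *coherent with horizon $g$* if for every $\epsilon>0$ there are $\eta>0$ and $\ell_0$ such that, for all $\ell\ge\ell_0$ and any two responses $y,y'$ to the same input,
$$\operatorname{rms}_\ell(y-y')\le\eta\quad\Longrightarrow\quad |y_t-y'_t|\le\epsilon\ \text{ for }\ \ell\le t<\ell+g(\ell). \tag{1}$$
It is *coherent* if this holds with $g(\ell)=\ell$. A time-invariant system with fading memory is coherent, since its responses merge whether or not they were close.

All linear horizons define the same class. Indeed, suppose that (1) holds for the horizons $c\ell$ and $c'\ell$. Given $\epsilon$, choose $\eta'\le\epsilon$ for the second horizon. Then choose $\eta\le\eta'$ for the first horizon and the tolerance $\eta'$. If $\operatorname{rms}_\ell(y-y')\le\eta$, then $\operatorname{rms}_{\ell'}(y-y')\le\eta'$ for $\ell'=\lceil(1+c)\ell\rceil$. Hence $|y_t-y_t'|\le\epsilon$ for $\ell\le t<(1+c)(1+c')\ell$, and we can iterate.

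Coherence has the following operational meaning, proved in Section V.

*Proposition 1:* Let $h$ be bounded and let the noise be $N(0,s^2I)$ with $s>0$. The system is coherent if and only if for every $\epsilon>0$ there is $c>0$ with the following property. For all large $\ell$ and every input string of length $2\ell$, some estimator based on $z_0,\dots,z_{\ell-1}$ is, for every initial state, within $\epsilon$ of $y$ on $[\ell,2\ell)$ with probability at least $1-e^{-c\ell}$. The estimator may depend on $f$, $h$, and the input string.

We consider two classes of systems.

**Class I.** The set $U$ is finite and the system is coherent.

**Class II.** There is $K\ge1$ for which the following conditions hold.

A1) If $\ell\ge K$, $1/\ell\le\eta\le1$, and $y,y'$ are responses to the same input with $\operatorname{rms}_\ell(y-y')\le\eta$, then
$$|y_t-y'_t|\le K(t/\ell)^K\eta^{1/K}\qquad\text{for all }t\ge\ell .$$

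A2) For every state $x$ and all input strings $w,w'$ of length $n$,
$$\|H_x(w)-H_x(w')\|_\infty\le Kn^K\|w-w'\|_\infty^{1/K}.$$

Both classes allow nearby trajectories to drift apart at a polynomial rate.

## III. Predictor and Main Result

The basic idea is to keep a dictionary of denoised pieces of the past, to splice these pieces along the recent input, and to check the result against the recent data. If no splice fits, we abstain and try again with shorter pieces. A test on $L$ observations fails with probability about $e^{-cL}$, so it can be trusted only a limited number of times. We arrange that each test is used only on the few occasions when all longer tests have abstained.

The construction draws on several known ideas: learning with abstention [12], the use of many levels to obtain finite error counts [6], comparison of candidates on the sets where they disagree [21], and the joining of trajectories along overlaps, which is standard for linear systems [13].

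*Splices.* Fix positive integers $B$ and $\nu$, where $B$ is meant to bound $|u_n|$ and $|y_n|$. A *scale* is a tuple $(M,b,\eta,T)$ in which $b\le M$ are powers of two. Let $Q=Q_M$ round each input coordinate down to a multiple of $M^{-\nu}$. Let $G$ be a maximal $\eta$-separated subset of the ball of radius $B$ in $\mathbb R^p$. A *word* is a pair $(Qw,v)$, where $w$ is a string of $2b$ vectors of $\mathbb R^d$ bounded by $B$, and $v\in G^{2b}$. A *dictionary* is a set of words.

The *window* at time $n$ is the interval $(n-2M,n]$. Cut it into blocks of length $b$, and call the union of two adjacent blocks a *segment*. A *splice* from a dictionary is a $G$-valued string $v$ on the window such that, on every segment, $(Qu,v)$ belongs to the dictionary. Its *score* is
$$R(v)=\frac1M\sum_{n-2M<t\le n-M}\min\{|z_t-v_t|^2,\,T^2\}.$$
Only the first half of the window is scored. The *best* splice is the one of least score. All ties are broken in a fixed order.

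*Levels.* Level $k$ has a *coarse* scale $(L,b,\eta,T)$ with $L=4^k$, a *fine* scale $(W,b',\eta',T')$ with $W=2\cdot4^j$ for some $j\ge k$, and further parameters $D,\alpha,\tau,T_0$. The level is consulted only at certain times. Let $A_n$ be the set of times in $[2W,n-2W]$ at which it was consulted. When consulted at a time $n<2W$, it abstains. Otherwise it proceeds as follows.

1) *Denoise the past.* An *expert* $F$ is a fine dictionary with at most $D$ words. Let $F(t)$ be its best splice at time $t$ (zero if it has none), restricted to the coarse window $(t-2L,t]$. Index the $2Lp$ scalar entries of this window by $\iota$, and let $\bar z_\iota(t)$ be the corresponding observation clipped to $[-T_0,T_0]$. Put
$$E(F,F',\iota)=\{t\in A_n:\ F_\iota(t)-F'_\iota(t)>6\alpha\}.$$
Call $F$ *plausible* if
$$\Big|\sum_{t\in E}\big(\bar z_\iota(t)-F_\iota(t)\big)\Big|\le3\alpha|E| \tag{2}$$
for every set $E$ of the form $E(F,F',\iota)$ or $E(F',F,\iota)$ with $|E|\ge D^2$. Let $\hat F$ be the first plausible expert, or the first expert if none is plausible.

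2) *Build a dictionary.* Say that $t\in A_n$ *supports* the coarse word $(a,v)$ if, on some segment of the coarse window at $t$, we have $Qu=a$ and $\hat F(t)$ is within $2\eta$ of $v$. Let $\mathcal D_n$ consist of the words supported by more than $D^3$ times.

3) *Test and answer.* Let $R_n$ be the score of the best splice from $\mathcal D_n$ at time $n$, with $R_n=\infty$ if there is none. If
$$|A_n|>D^5,\qquad R_n<\infty,\qquad R_n\le\min_{t\in A_n}R_t+3\tau, \tag{3}$$
answer with the last entry of that splice. Otherwise abstain.

*Cascades.* A *cascade* consists of levels $k\ge k_0$. Put $N_k=D_k^{32}$. At time $n$ it first consults the lowest level with $N_k\ge2(n+1)$. Whenever a level abstains, the next lower level is consulted. If level $k_0$ abstains, the prediction is zero.

The parameters are tied to a base $\lambda_k$, which is either $2$ for all $k$ or $2^{\lfloor2k/q\rfloor}$ for an integer $q$. Each of
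$$\frac Lb,\ \ \eta,\ \ T,\ \ \tau,\ \ \frac W{2L},\ \ \frac W{b'},\ \ \eta',\ \ T',\ \ \alpha,\ \ T_0,\ \ \frac{\log D}L \tag{4}$$
equals $\lambda_k$ raised to an integer exponent that does not depend on $k$. We keep the choices for which the levels are well defined and $D_k\to\infty$. A cascade is thus specified by finitely many integers. We list all cascades as $\pi^1,\pi^2,\dots$, inserting copies of the zero predictor so that $|\pi^i_n|\le i$.

It remains to combine them. Closure under countable unions is known when errors can be observed [20]. Here they are hidden by the noise.

*Lemma 1:* Given predictors $\pi^i$ with $|\pi_n^i|\le i$, there is a predictor $\hat y$ with the following properties whenever $y$ is bounded.

1) $\mathbb E\sup_n|\hat y_n|^2<\infty$.
2) Almost surely, for each $i$ there is $C<\infty$ such that for all $\epsilon\in(0,1]$ and $m\ge0$, if $\pi^i$ makes at most $m$ errors larger than $\epsilon$, then $\hat y$ makes at most $C(m+1/\epsilon)^{22}$ errors larger than $5\sqrt p\,\epsilon$.

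*Proof:* We treat each output coordinate separately, so let $p=1$ and $|y_n|\le B$. Write each positive integer as $j=2^{i-1}3^sj_0$ with $j_0$ prime to $6$. *Claim* $j$ has center $c^j_n=\pi^i_n$ and radius $r_j=2i\,2^{-s}\ge1/j$. Let
$$E_n(j,j')=\{t<n:\ c^j_t-c^{j'}_t>2r_j+2r_{j'}\}.$$
A claim $j\le n$ *stands* at time $n$ if, for all $j'\le n$ and both $E=E_n(j,j')$ and $E=E_n(j',j)$,
$$\Big|\sum_{t\in E}(z_t-c^j_t)\Big|\le r_j|E|+(j+j')^2|E|^{2/3}. \tag{5}$$
Intersect the intervals $[c^j_n-2r_j,c^j_n+2r_j]$ of the standing claims in increasing order of $j$, stopping just before the intersection would become empty. Let $\hat y_n$ be the midpoint, or zero if no claim stands.

Suppose that $j,j'\le j^*$ both stand at time $n$. Subtracting their inequalities (5) for $E=E_n(j,j')$ gives $|E|<64(j^*)^9$. Summing over ordered pairs, we find that at all but $65(j^*)^{11}$ times we have $n\ge j^*$ and the standing intervals of index at most $j^*$ meet pairwise. They then have a common point. So if claim $j^*$ stands at all $n\ge j^*$, then $\hat y_n$ lies in its interval at all but $65(j^*)^{11}$ times.

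Membership of $t$ in $E_n(j,j')$ is decided before $e_t$ is drawn, so the selected noise terms form an initial part of an i.i.d. sequence. By the Hájek–Rényi inequality [4], the probability that for some $l$ the sum of the first $l$ of them exceeds $\frac12(j+j')^2l^{2/3}$ in modulus is at most
$$4\sigma^2(j+j')^{-4}\sum_l l^{-4/3}\le16\sigma^2(j+j')^{-4}.$$
Hence there is a random $J$, with $\mathbb P(J>x)=O(x^{-2})$, such that this never happens when $j+j'\ge J$.

Given $i,\epsilon,m$, choose $s$ so that the radius lies in $[\epsilon,2\epsilon)$. Then $3^s\le(2i/\epsilon)^2$. Let $j^*$ be the first claim with these $i,s$ such that $j^*\ge J+2(B+i)m$. It satisfies (5) at all times, and $j^*\le C(m+\epsilon^{-2})$. This proves 2).

For $i\ge B$ and $s=0$, the center is always within the radius of $y_n$. So some claim of index at most $J+C'$ always satisfies (5), where $C'$ depends only on $B$. Since $\hat y_n$ is zero or lies in the first standing interval, $|\hat y_n|\le5(1+\log_2(J+C'))$. This proves 1). ■

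Our predictor is the result of applying Lemma 1 to the list of cascades. It depends only on $d$ and $p$.

*Theorem 1:* Consider any system of Class I or Class II, any initial state, and any input sequence for which the output is bounded. For any i.i.d. noise with mean zero and finite variance,
$$\lim_{n\to\infty}|\hat y_n-y_n|=0\ \text{ almost surely},\qquad\lim_{n\to\infty}\mathbb E|\hat y_n-y_n|^2=0 .$$

*Notes:*

- With finitely many input values, every system that can be forecast with a model in the sense of Proposition 1 can therefore be predicted without one.
- The predictor is not told the class, the moduli of the system, the bound on the output, or the noise law.
- One may add to the list all rational lookup tables on finitely many rounded past inputs. For a system in the class of [8] and any $\epsilon$, the output is eventually within $\epsilon$ of a uniformly continuous function of finitely many recent inputs [8, Sec. V-A]. By Lemma 1 the same predictor then covers that class too.

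## IV. Rates of Convergence and Limits of Prediction

An arbitrary input can postpone a new behavior for as long as it likes, so there is no bound on the time of the last large error. We can, however, bound the number of large errors.

*Theorem 2:* In the setting of Theorem 1, let the system be of Class II. There is a constant $C$, depending only on the system, $\sigma$, and the bound on the output, such that almost surely
$$\#\{n:\ |\hat y_n-y_n|>\epsilon\}\le\exp(\epsilon^{-C})$$
for all sufficiently small $\epsilon$. Consequently, almost surely,
$$\frac1n\sum_{t<n}|\hat y_t-y_t|^2=O\big((\log n)^{-2/C}\big).$$

The time-average rate has the same form as the one stated in [8] for exponentially fading memory. The next result shows that the hypotheses of Theorem 1 cannot be relaxed in either of the two natural directions.

*Theorem 3:* Let $d=p=1$, and let the noise be $N(0,\sigma^2)$ with known $\sigma>0$. In each case below there are a family of initialized systems and one input sequence, producing uniformly bounded outputs, such that no predictor achieves $\hat y_n-y_n\to0$ in probability for every member of the family.

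1) $U=\{0,1\}$, and each system is coherent with every horizon $g(\ell)=o(\ell)$.
2) $U$ and $X$ are compact intervals, $f$ and $h$ are continuous, and A1) holds.

*Notes:*

- Theorems 1 and 3 give an exact threshold. Let $U$ be finite with at least two elements, and let $g(\ell)/\ell\to c\in[0,\infty]$. *The systems that are coherent with horizon $g$ have a common predictor that is pointwise consistent on all bounded outputs if and only if $c>0$.*
- Under fading memory, continuity in the input is enough [8]. Part 2) shows that without fading memory a quantitative condition such as A2) is needed, even for a saturating integrator.

## V. Proofs of Theorems

### A. Two Lemmas

Fix a system of Class I or II, and an integer $B$ that bounds $U$ and the actual output. The *base* $\lambda$ is $2$ for Class I, and is any of $2,4,8,\dots$ for Class II. A *power* is a number $\lambda^a$ whose integer exponent may depend on the system, on $B$ and $\sigma$, and on exponents chosen earlier, but not on $\lambda$. A length is *large* if it exceeds a suitable power.

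For Class I, powers are simply constants. In both cases, since $\lambda\ge2$, any product or quotient of positive constants and powers is bounded above and below by powers. We use this without comment.

*Lemma 2:* Let $\epsilon\le1$, $\gamma\le1$, and $m\ge1$ be powers.

a) There is a power $\delta\le\epsilon$ such that, for large $\ell$, two responses to the same input with $\operatorname{rms}_\ell(y-y')\le\delta$ are within $\epsilon$ on $[\ell,m\ell)$.

b) For large $n$ and every input string of length $n$, the responses bounded by $B+1$ can be covered by at most $e^{\gamma n}$ balls of radius $\epsilon$.

c) There are an integer $\nu$ and a power $\beta$, independent of $\epsilon,\gamma,m$, with the following property. Let $M\ge2$, and for Class II let $M\le2^\lambda$. Then $\log|Q_M(U)|\le\beta$. Moreover, if $w,w'$ are input strings of length at most $2M$ with $Q_Mw=Q_Mw'$, then $\|H_x(w)-H_x(w')\|_\infty\le1/M$ for all $x$.

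*Proof:* For Class I, part a) was shown in Section II. Part c) holds once $\nu$ is so large that $Q_M$ is injective on $U$.

For Class II, part a) follows from A1) with $\delta$ the largest power below $(\epsilon/Km^K)^K$, taken with an exponent that is valid for all $\lambda$. This exponent is at most a constant times one plus the sum of the exponents of $m$ and $1/\epsilon$, so $\log(1/\delta)=O(\log(m\lambda/\epsilon))$. Part c) follows from A2) for large $\nu$, because $\log|Q_M(U)|=O(\log M)=O(\lambda)$.

To prove b) for Class II, partition the ball of radius $B+1$ into $O(\delta^{-p})$ cells of diameter at most $\delta$. By a), the cells of the first $\lceil n/m\rceil$ outputs determine the response to within $\epsilon$. The logarithm of the covering number is therefore $O((n/m)\log(m\lambda/\epsilon))$. This is at most $\gamma n$ if we take $m$ to be a high enough power.

It remains to prove b) for Class I. The argument uses only coherence. It adapts the entropy decrement argument of Tao [17]; for a related fact about autonomous systems, see [1].

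Let $\eta\le\epsilon/3$ and $\ell_0$ be given by (1) for the tolerance $\epsilon/3$. Partition the ball into $\Gamma$ cells of diameter at most $\eta$. Let $V$ be a maximal set of the responses in question that are pairwise more than $\epsilon$ apart. It suffices to bound $|V|$. Let $Y$ be uniform on $V$, and let $C_t$ be the cell of $Y_t$, with $C_t$ constant for $t\notin[0,n)$. Writing $\operatorname{Ent}$ for entropy and $I$ for mutual information, put
$$\phi(\ell)=\frac1\ell\sum_{s\in\mathbb Z}\operatorname{Ent}(C_{[s,s+\ell)})\in[0,n\log\Gamma].$$
Then
$$\sum_{s\in\mathbb Z}I(C_{[s-\ell,s)};C_{[s,s+\ell)})=2\ell\,\big(\phi(\ell)-\phi(2\ell)\big).$$
Fix an integer $J$. By telescoping, some $\ell=2^j\ell_0$ with $0\le j<J$ satisfies $\phi(\ell)-\phi(2\ell)\le(n\log\Gamma)/J$. Hence, over some residue class of $s$ modulo $\ell$, the mutual informations sum to at most $(2n\log\Gamma)/J$.

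For each $s$ in this class with $[s-\ell,s+\ell)\subset[0,n)$, draw $Z_s$ from the conditional law of $C_{[s-\ell,s)}$ given $C_{[s,s+\ell)}$. Make the draws independent given $Y$. Let $Z$ consist of all the $Z_s$, together with the cells $C_t$ at the at most $3\ell$ times not covered by the blocks $[s,s+\ell)$.

We claim that $Z$ determines $Y$. If $v\in V$ can produce a given value of $Z_s$, then some $\tilde v\in V$ has that value as its cells on $[s-\ell,s)$ and has the same cells as $v$ on $[s,s+\ell)$. If $v'$ can produce the same value, then by (1) $\tilde v$ and $\tilde v'$ are within $\epsilon/3$ on $[s,s+\ell)$. So $v$ and $v'$ are within $\epsilon$ there. Two members of $V$ that can produce the same $Z$ are thus within $\epsilon$ everywhere, and must be equal.

By conditional independence, $I(Y;(Z_s)_s)\le\sum_sI(Y;Z_s)$. By construction, $I(Y;Z_s)=I(C_{[s-\ell,s)};C_{[s,s+\ell)})$. Therefore
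$$\log|V|=I(Y;Z)\le\big(2n/J+3\cdot2^J\ell_0\big)\log\Gamma .$$
Choose $J$ large, and then $n$ large. ■

Call a word $(a,v)$ *sound* if $v$ is within $3\eta$ of a response to some $w\in U^{2b}$ with $Qw=a$. A *sound splice* is a splice from the dictionary of all sound words. The *true splice* at time $n$ is the actual output on the window, rounded to the nearest points of $G$. Its words, the *true words* at time $n$, are sound. For a splice $v$, let $\Delta(v)$ be the mean of $|v_t-y_t|^2$ over the first half of the window.

*Lemma 3:* For every power $\epsilon\le1$ there are powers $\tau,T,\theta$ such that, for every power $\gamma\le1$, there are powers $m$ and $\eta\le\sqrt\tau$ with the following properties. Let $M$ be a large power of two, with $M\le2^\lambda$ for Class II, and use the scale $(M,M/m,\eta,T)$.

a) There are at most $e^{\gamma M}$ sound words.

b) Let $\rho=\mathbb E\min\{|e_0|^2,T^2\}$. At each time $n\ge2M$, the event
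$$|R(v)-\rho-\Delta(v)|\le\tau\quad\text{for every sound splice }v \tag{6}$$
depends only on the noise in the first half of the window, and has probability at least $1-e^{-\theta M}$.

c) A sound splice with $\Delta(v)\le6\tau$ is within $\epsilon$ of $y$ on the second half of the window.

The order of the quantifiers matters: the dictionary can be made exponentially small without changing the reliability $\theta$ of the test.

*Proof:* Take $\delta$ from Lemma 2a) for the tolerance $\epsilon/2$ and the ratio $2$. Choose powers, in this order, with
$$\tau\le\frac{\delta^2}{16},\qquad T\ge4B+\frac{84B\sigma^2}{\tau},\qquad\kappa\le\frac{\tau}{36T},\qquad\theta\le\frac{2\tau^2}{27T^4}.$$
Given $\gamma$, choose $m\ge2(\beta+1+p\log11)/\gamma$. Take $\delta_1\le\kappa/4m$ from Lemma 2a) for the tolerance $\kappa/4m$ and the ratio $2m$, and let $\eta\le\delta_1/8$. For large $M$ we have $1/M\le\eta$, and $b=M/m$ is also large.

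We first show that *every sound splice $v$ is within $\kappa$ of a response to the actual input on the whole window.* Number the segments $0,\dots,2m-2$. By soundness and Lemma 2c), on segment $j$ the string $v$ is within $4\eta$ of a response $y^j$ to the actual input. Continue $y^j$ to the end of the window. The responses $y^j$ and $y^{j+1}$ are within $8\eta\le\delta_1$ on the block that their segments share. Hence they are within $\kappa/4m$ from the start of that block to the end of the window. On segment $j$, therefore, $v$ is within $4\eta+j\kappa/4m\le\kappa$ of $y^0$.

For c), note that $\kappa\le\sqrt\tau$ and $\kappa\le\epsilon/2$. The rms distance from $y^0$ to $y$ on the first half is at most $\sqrt{6\tau}+\kappa\le\delta$. So $y^0$ is within $\epsilon/2$ of $y$ on the second half, and $v$ is within $\epsilon$.

For a), fix $a$ and one input string $w$ with $Qw=a$. If $(a,v)$ is sound, then $v$ is within $4\eta$ of a response to $w$, and this response is bounded by $B+1$. By Lemma 2b), $v$ is within $5\eta$ of one of at most $e^{2b}$ centers. A ball of radius $5\eta$ in $\mathbb R^p$ contains at most $11^p$ points of $G$. The number of sound words is thus at most $\exp\{2b(\beta+1+p\log11)\}\le e^{\gamma M}$.

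For b), the set of sound splices is not random, which gives the first assertion. The function $\psi(x)=\min\{|x|^2,T^2\}$ is $2T$-Lipschitz. Let $|c|\le2B$. The quantity
$$\psi(e+c)-\psi(e)-2\langle e,c\rangle-|c|^2$$
vanishes when $|e|\le T/2$, and otherwise has modulus at most $7|c||e|$. Hence
$$|\mathbb ER(v)-\rho-\Delta(v)|\le28B\sigma^2/T\le\tau/3.$$
By Hoeffding's inequality, $|R(v)-\mathbb ER(v)|>\tau/3$ has probability at most $2e^{-3\theta M}$. By the italicized statement and Lemma 2b), the sound splices fall into at most $e^{\theta M}$ groups of diameter at most $4\kappa$. Within a group, $R-\Delta$ varies by at most $8T\kappa+16B\kappa\le\tau/3$. A union bound over one member of each group gives a failure probability of at most $2e^{-2\theta M}\le e^{-\theta M}$. ■

### B. Proof of Theorem 1

*Choice of a cascade.* Fix a power $\epsilon\le1$, and take $\nu$ from Lemma 2c). Lemma 3 gives $\tau,T,\theta$. Choose a power $\gamma\le\theta/33$, obtain the coarse scale from Lemma 3, and set $D=e^{\gamma L}$.

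Next choose powers $\alpha\le\eta/7p$ and $T_0\ge B+\sigma^2/\alpha$. Apply Lemma 3 with the tolerance $\alpha$ to get $\tau',T',\theta'$. Set $W=2\lambda^{2a}L$, with $a\ge0$ so large that $\theta'W\ge33\gamma L$. Finally choose a power $\gamma'\le\gamma L/W$, and obtain the fine scale from Lemma 3.

Take $q$ so large that $L\ge\lambda^q$ makes $L$ and $W$ large enough for Lemma 3 and puts all the numbers (4) between $L^{-1/2}$ and $L^{1/2}$. Use $\lambda_k=2$ for Class I and $\lambda_k=2^{\lfloor2k/q\rfloor}$ for Class II. For $k$ beyond some $k_0$ we have $\lambda_k\ge2$, $L_k\ge\lambda_k^q$, and, for Class II, $W_k\le2^{\lambda_k}$. This defines a cascade with the following properties.

- At either scale there are at most $D$ sound words, and (6) fails with probability at most $D^{-33}$.
- $D\ge e^{\sqrt L}$ and $W\le2L^{3/2}$.
- $W_k$ is nondecreasing, and $N_k^{1/4}\le N_{k-1}$.

*Analysis of one level.* Fix a large $k$. Let $A$ be the set of times at which level $k$ is consulted, and let
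$$S=\{n\in A:\ |A\cap[0,n-2W]|\le N_k\}.$$
Then $S$ is an initial part of $A$, and $|S|\le N_k+2W\le2N_k$. Call the level *good* if, at the times in $S$, all its answers are within $\epsilon$ of the output and it abstains at most $N_k^{1/4}/2$ times. We show in four steps that it is good with probability at least $1-5/D$.

*Step 1: The tests are valid on $S$.* The *lag* of a time $t$ is $n-t$. The decision of a level $i>k$ at time $n$ depends only on the noise at lags at least $2W_i\ge2W$ and at lags in $[4^i,2\cdot4^i)$. The event $\{n\in S\}$ therefore depends only on the noise at lags in
$$[2W,\infty)\ \cup\ \bigcup_{i>k}\,[4^i,2\cdot4^i). \tag{7}$$
The event (6) involves the lags $[4^k,2\cdot4^k)$ at the coarse scale, and the lags $[W,2W)=[2\cdot4^j,4^{j+1})$ at the fine scale. Both sets are disjoint from (7). By independence, the probability that (6) fails at either scale for some $n\in S$ with $n\ge2W$ is at most
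$$\sum_n\mathbb P(n\in S)\cdot2D^{-33}\le4/D .$$

*Step 2: The noise in (2) averages out.* Fix $F,F',\iota$, and let $l<2L$ be the lag of $\iota$. Let $\xi_t$ be the indicator that $t\in S$, $t\ge2W$, and $F_\iota(t)-F'_\iota(t)>6\alpha$. By (7), and since $W\ge2L$, it depends only on the noise up to time $t-2L$. The variable $\zeta_t=\bar z_\iota(t)-\mathbb E\bar z_\iota(t)$ depends only on $e_{t-l}$. By Hoeffding's lemma, with $\mu=\alpha/T_0^2$, the processes
$$\exp\sum_{t\le s}\xi_t\big(\pm\mu\zeta_t-\mu^2T_0^2/2\big)$$
are supermartingales for the filtration generated by the noise up to time $s-l$. By the maximal inequality,
$$\Big|\sum_{t\le s}\xi_t\zeta_t\Big|\le\alpha\sum_{t\le s}\xi_t\quad\text{for all $s$ with }\sum_{t\le s}\xi_t\ge D^2, \tag{8}$$
except with probability $2\exp(-D^2\alpha^2/2T_0^2)\le2\exp(-D^2/2L^2)$.

The logarithm of the number of fine words is $O(W\log L)$, so there are at most $\exp(DL^2)$ experts. Since $D\ge e^{\sqrt L}$, the bound (8) holds for all $F,F',\iota$ with probability at least $1-1/D$.

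From now on assume that neither exceptional event occurs. Let $n\in S$ with $n\ge2W$, and note that $A_n\subset S$.

*Step 3: The dictionary is sound and nearly complete.* The set $F^*$ of all sound fine words is an expert. At a time $t\in A_n$, its best splice scores no more than the true splice. By (6) it has $\Delta\le3\tau'$. By Lemma 3c), $F^*(t)$ is within $\alpha$ of $y$ on the coarse window, since that window lies in the second half of the fine one. Clipping changes the mean of an observation by at most $\sigma^2/(T_0-B)\le\alpha$. Together with (8), these bounds show that $F^*$ is plausible.

Hence $\hat F$ is plausible too. Subtracting the inequalities (2) for $\hat F$ and $F^*$ shows that $E(\hat F,F^*,\iota)$ and $E(F^*,\hat F,\iota)$ each have fewer than $D^2$ elements. So, with at most $4LpD^2\le D^3$ exceptional times $t\in A_n$, every entry of $\hat F(t)$ is correct to within $7\alpha$, and $\hat F(t)$ is within $\eta$ of $y$.

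Every word of $\mathcal D_n$ is supported by a time that is not exceptional, and so it is sound. Conversely, a word that was a true word at more than $2D^3$ times of $A_n$ is supported by more than $D^3$ of them, and so it belongs to $\mathcal D_n$.

Call $n$ *complete* if all its true words lie in $\mathcal D_n$. A given word can be a missing true word at no more than $2D^3+2W$ times. So there are at most $D(2D^3+2W)\le D^5$ incomplete times.

*Step 4: The answers are correct and the abstentions are few.* By soundness and (6), we always have $R_n\ge\rho-\tau$. At a complete time the true splice is available, and so $R_n\le\rho+2\tau$. If $|A_n|>D^5$, then $A_n$ contains a complete time, and
$$\rho-\tau\le\min_{t\in A_n}R_t\le\rho+2\tau .$$
By (3), any answer has $R_n\le\rho+5\tau$, and hence $\Delta\le6\tau$. By Lemma 3c) it is within $\epsilon$ of $y_n$. Also, every complete time with $|A_n|>D^5$ is answered. The number of abstentions in $S$ is therefore at most $2D^5+4W\le D^8/2=N_k^{1/4}/2$. Thus the level is good.

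*Combining the levels.* Since $\sum_k5/D_k<\infty$, almost surely all levels beyond some $k_1$ are good. We claim that each level $k\ge k_1$ is consulted at most $N_k$ times.

Fix a time $n_0$ and count only consultations up to $n_0$. Sufficiently high levels are not consulted at all, so we can use downward induction. If level $k+1$ is consulted at most $N_{k+1}$ times, all these times lie in its set $S$. It then abstains at most $N_{k+1}^{1/4}/2\le N_k/2$ times. The descent starts at level $k$ at most $N_k/2$ times. This completes the induction, and we let $n_0\to\infty$.

Let $\epsilon_k$ be the value of the power $\epsilon$ at level $k$; it is nonincreasing in $k$. For $k\ge k_1$, an error larger than $\epsilon_k$ can occur only if level $k$ abstains or the descent starts below level $k$. Since $N_i\le\exp(32L_k)$ for $i\le k$,
$$\#\{\text{errors of the cascade larger than }\epsilon_k\}\le2\exp(32L_k). \tag{9}$$

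For each $a\ge1$, the choice $\epsilon=\lambda^{-a}$ thus gives a cascade that almost surely makes finitely many errors larger than $2^{-a}$. Part 2) of Lemma 1 gives almost sure convergence. Part 1) and dominated convergence give convergence in mean square. ■

### C. Proof of Theorem 2

Use the cascade above with $\epsilon_k=1/\lambda_k\le2L_k^{-1/q}$. For small $\epsilon$, take the least $k$ with $L_k\ge(2/\epsilon)^q$. By (9), the cascade makes at most $2\exp(128(2/\epsilon)^q)$ errors larger than $\epsilon$. Lemma 1 gives the first assertion with $C=q+1$. The errors are almost surely bounded, so the second assertion follows by taking $\epsilon=(\frac12\log n)^{-1/C}$. ■

### D. Proof of Theorem 3

*Part 1).* The systems we construct make rare, slow excursions. An unknown gain affects the output only during an excursion. Each excursion is hidden among so many decoys that the gain is never learned.

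Let $a=\sigma/2$ and $\ell_j=2^{j+4}$ for $j\ge1$. Let $\mathcal W_j=\{00,01\}^{\ell_j}$. For $w\in\mathcal W_j$, the *key* of $w$ is the binary string $0\,1^{\ell_j}w$. A system is specified by secrets $w_j\in\mathcal W_j$, one for each $j$, and by a gain $c\in\{1,3\}$. Its state is the finite input history, which is initially empty. Put
$$\theta^j_t=a\max_s\Big(1-\frac{|t-s-\ell_j|}{\ell_j}\Big)_+,\qquad\theta_t=\sum_j\theta_t^j,$$
where $s$ runs over the times up to $t$ at which the key of $w_j$ was completed, and an empty maximum is zero. The output is $y_t=\theta_t$ if $u_t=0$, and $y_t=c\,\theta_t$ if $u_t=1$.

We check coherence. Run the same input from two states, and let $d_t=\theta_t-\theta'_t$. Each $\theta^j$ changes by at most $a/\ell_j$ per step, and takes the same value in both runs once $t\ge5\ell_j$. Hence
$$|d_{t+1}-d_t|\le\sum_{j:\,5\ell_j>t}2a/\ell_j\le20a/t,\qquad |d_t|\le|y_t-y'_t|\le3|d_t| .$$
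Suppose that $\operatorname{rms}_\ell(y-y')\le\eta$, and let $0<r\le1/2$. At one of the last $\lceil r\ell\rceil$ times before $\ell$ we have $|d_s|\le\eta/\sqrt r$. So for $\ell\le t<\ell+g(\ell)$,
$$|y_t-y'_t|\le\frac{3\eta}{\sqrt r}+60a\,\frac{r\ell+1+g(\ell)}{\ell/2-1}.$$
If $g(\ell)=o(\ell)$, we make this smaller than $\epsilon$ by choosing $r$, then $\eta$, then $\ell_0$.

The input consists of stages $j=1,2,\dots$. Stage $j$ presents, for each $w\in\mathcal W_j$ in turn, the key of $w$ followed by $0^{\ell_j-1}\,1\,0^{\ell_j}$. Consecutive ones occur only in the runs $1^{\ell_j}$, so each secret key occurs exactly once. In stage $j$ the output vanishes except for one excursion. Its peak is at a time $n_j$ determined by $w_j$, and $y_{n_j}=ca$. The sum of squares of the excursion is at most $a^2(\ell_j+8)$.

Draw $c$ and the $w_j$ independently and uniformly. We use the standard second moment bound for Gaussian mixtures (see, e.g., [11]). Given $c$, the observations in stage $j$ are a uniform mixture of $2^{\ell_j}$ shifts of the noise, and the shifts have disjoint supports. The $\chi^2$ divergence of this mixture from pure noise is therefore at most
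$$2^{-\ell_j}\exp\big(a^2(\ell_j+8)/\sigma^2\big)\le e^{2-0.44\ell_j}.$$
Total variation is at most $\frac12\sqrt{\chi^2}$, and these bounds sum over $j$ to less than $1/4$. The stages are independent given $c$. Hence the two laws of the observations before stage $j$, for $c=1$ and $c=3$, differ by at most $1/2$ in total variation.

Given $w_j$, the observations in stage $j$ before time $n_j$ do not depend on $c$. So every predictor satisfies
$$\mathbb P\big(|\hat y_{n_j}-y_{n_j}|\ge a\big)\ge1/4\qquad\text{for all }j .$$
If the predictor were consistent in probability for every choice of secrets and gain, the left side would tend to zero by bounded convergence. This is a contradiction.

*Part 2).* Keep the sequences $u$ and $\theta$ of part 1), and use the input $\tilde u_t=2u_t+1/(t+1)\in[0,3]$. These points are distinct and accumulate only at $0$ and $2$, while $\theta_{t+1}-\theta_t\to0$. So there is a continuous function $\varphi$ on $[0,3]$ with $\varphi(\tilde u_t)=\theta_{t+1}-\theta_t$. Let $\chi$ equal $1$ on $[0,1]$, equal $c$ on $[2,3]$, and be linear in between. On $X=[0,a]$ define
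$$f(x,u)=\min\{a,\max\{0,x+\varphi(u)\}\},\qquad h(x,u)=\chi(u)\,x .$$
The distance between two trajectories never increases. So $|y_t-y'_t|\le3\operatorname{rms}_\ell(y-y')$ for $t\ge\ell$, and A1) holds. Started from $x_0=0$, these systems produce the same outputs as in part 1). The input does not depend on the secrets or the gain, so the same bound applies. ■

### E. Proof of Proposition 1

Suppose that the system is coherent, and take $\eta$ from (1). By the proof of Lemma 2b), there is a set of $e^{o(\ell)}$ responses such that every response is within $\eta/3$ of one of them, uniformly in the input string. Choose the member that is closest to the data in $\operatorname{rms}_\ell$. Some member $v^*$ is within $\eta/3$ of $y$. A member at rms distance more than $\eta$ from $y$ is preferred to $v^*$ only if a certain standard normal variable exceeds $\eta\sqrt\ell/3s$. A union bound and (1) give the required estimator.

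Conversely, suppose that the estimators exist. Let two responses satisfy $\operatorname{rms}_\ell(y-y')\le s\sqrt c$ and differ by more than $2\epsilon$ somewhere in $[\ell,2\ell)$. The estimator gives a test between them whose two error probabilities sum to at most $2e^{-c\ell}$. The Kullback–Leibler divergence between the two laws is at most $c\ell/2$, so that sum is at least $\frac12e^{-c\ell/2}$ [18, Lemma 2.6]. This is impossible for large $\ell$. ■

## VI. Marginally Stable Systems

We now verify A1) and A2) for two familiar kinds of system. In both, $U$ is any bounded set.

*Corollary 1:* Theorems 1 and 2 apply to the following systems.

1) *Incrementally stable detectable systems.* Here $X$ is a bounded metric space, and $f$ and $h$ are Lipschitz. For some $C<\infty$ and $r<1$, any two trajectories with the same input satisfy
$$\operatorname{dist}(x_t,x'_t)\le C\operatorname{dist}(x_0,x'_0),\qquad\operatorname{dist}(x_t,x'_t)\le Cr^t+C\max_{s<t}|y_s-y'_s| .$$
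The second inequality is an exponential form of incremental detectability [16].

2) *Marginally stable linear dynamics between unknown nonlinearities.* Here
$$x_{n+1}=Ax_n+\varphi(u_n),\qquad y_n=\chi(Cx_n),$$
where $A$ has spectral radius at most one, $\varphi$ is Hölder continuous, and $\chi$ is a bi-Lipschitz embedding. The state lies in $\mathbb R^s$, or in the torus $\mathbb R^s/\mathbb Z^s$ with $A$ and $C$ integer matrices.

*Proof:* In case 1), change the inputs one at a time. Each change moves every output by at most a constant times its size, which gives A2). For A1), let $j=\lceil\eta^{-2/3}\rceil\le\ell$. The interval $[0,\ell)$ contains at least $\ell/2j$ disjoint blocks of length $j$, so on one of them the outputs are within $\sqrt{2j}\,\eta$. At the end of that block the states are within $O(r^j+\sqrt j\,\eta)=O(\eta^{2/3})$. By incremental stability the same order of bound holds at all later times.

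In case 2), A2) holds because $\|A^n\|$ grows at most polynomially. Let $d_t$ be the distance from $CA^t(x_0-x_0')$ to zero; it is comparable to $|y_t-y'_t|$. For every $j\ge1$ the eigenvalues of $A^j$ lie in the closed unit disk, so the Cayley–Hamilton theorem gives
$$d_t\le\sum_{i=1}^s\binom si\,d_{t-ij},\qquad t\ge sj .$$
This is also valid on the torus, where the characteristic polynomial has integer coefficients.

Let $\ell\ge4s$ and $\ell\le t<\ell+\ell/2s$. Average the inequality over the integers $j\in[\ell/2s,\ell/s]$, of which there are at least $\ell/4s$. All the times $t-ij$ lie in $[0,\ell)$, and for fixed $i$ they are distinct. Hence $d_t\le s2^{s+2}\operatorname{rms}_\ell(d)$. Each extension of the interval by the factor $1+1/2s$ thus costs a constant factor. Iterating gives $d_t\le K(t/\ell)^K\operatorname{rms}_\ell(d)$ for all $t\ge\ell$, and A1) follows. ■

Case 1) includes a tank with an unknown Lipschitz inflow law and an unknown bi-Lipschitz level sensor. It also includes the attitude model $x_{n+1}=x_n\Phi(u_n)$, with an unknown Lipschitz map $\Phi:U\to SO(3)$ and noisy attitude readings. Case 2) allows Jordan blocks on the unit circle. An example is a frictionless rotor with an unknown torque curve, of which only the angle is measured. None of these systems has fading memory in general, and the rotor is not even incrementally stable.

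## VII. Summary and Remarks

Pointwise prediction without a model does not require the system to forget its past. With finitely many input values it is enough that agreement between responses lasts for a time proportional to the time over which it was observed, and no sublinear time will do. The proof shows why proportionality matters. A window of length $L$ can then be assembled from pieces of length $L/m$, with $m$ as large as we wish. The number of new pieces that the input can present is thereby made exponentially smaller than the number of times a test of length $L$ can be trusted. In the example of Theorem 3 this comparison goes the other way.

The threshold concerns classes defined by a horizon. Coherence is not necessary for an individual system, since by Lemma 1 any countable family of known systems with known initial states can be added. Also, our predictor searches very large finite sets and is not meant to be implemented as it stands. It would be useful to find efficient versions for the systems of Section VI.

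Finally, the independence in (7) relies on the input not reacting to the measurement noise. We do not know whether Theorem 1 holds under arbitrary output feedback. A positive answer would be a natural first step toward extending the nonparametric control scheme of [15] beyond fading memory.
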